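# A Short Proof of the Plastering Property of Cone Enlargements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durea proved that three types of enlargement of a cone $C$ in a normed space contain the ball of radius $\rho\|x\|$ around every $x\in C$, with explicit constants $\rho$. The long part of his proof concerns the enlargement of a well-based cone defined by a uniformly positive functional. We replace that part by one chain of inequalities, which also gives a larger radius. We then give short proofs of his mutual inclusions between four types of enlargement, under the same assumptions on bases. Planar examples show that, in the nontrivial parameter ranges, the three radii are optimal in the class of all normed spaces.

**Keywords.** Cone enlargements; Plastering; Well-based cones.

**2020 Mathematics Subject Classification.** 46B40, 90C29.

## 1. Introduction

Replacing a cone by a slightly larger one is a standard device in variational analysis and vector optimization. Examples are the conic neighborhoods of [1], the enlargements of sets of directions in [2], and the Henig dilating cones (see [3]). Continuing [4], Durea [5] gave a quantitative study of four such constructions. His main result, [5, Proposition 2.1], states that three of them contain a ball of radius $\rho\|x\|$ around each point $x$ of the original cone, with $\rho$ explicit. This is the ball condition in Krasnosel'skiĭ's notion of plastering [6]. A companion result, [5, Proposition 2.3], compares the four enlargements with each other.

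Here we prove both results directly from the definitions, with constants at least as good as the original ones (one misprint is corrected in Remark 2.2). The difficulty lies in the fourth enlargement, which thickens a base inside a hyperplane $\{x^*=1\}$. The proof in [5] passes from the center of the ball to an almost nearest point of the cone and estimates both sides of a quadratic inequality. It uses six auxiliary parameters and ends with a limit that relies on the closedness of the enlargement. We keep the center $x$ and apply the projection onto $\ker x^*$ along $x$. This map is linear and annihilates $x$, so the triangle inequality completes the proof.

Several ingredients are known. The qualitative fact that a cone with a uniformly positive functional allows plastering is due to Krasnosel'skiĭ [6]. For the first two enlargements we only condense the arguments of [5]. The second rests on the classical estimate of Massera and Schäffer [7], in the form also found in [8, Proposition 3.14]. The closest work to our treatment of the fourth is that of García-Castaño and Melguizo-Padial [8, 9], who use the same projection to define *axial cones*. Remark 2.3 describes the overlap.

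Section 2 contains the definitions and the complete proof of the main result. Section 3 treats the mutual inclusions, and Section 4 gives the examples on optimality.

Throughout, $X$ is a real normed space with dual $X^*$ and unit sphere $S_X$. We write $D(x,r)$ for the closed ball, with $D(0,0)=\{0\}$, and $d(x,E)$ for the distance from $x$ to a nonempty set $E$. We put $\operatorname{cone}E=\{te\mid t\ge0,\ e\in E\}$, and call $E$ a cone if $E=\operatorname{cone}E$.

## 2. The Enlargements and the Plastering Property

Let $C\neq\{0\}$ be a cone in $X$, and put $S_C=C\cap S_X$. A *base* of $C$ is a convex set $B$ with $d(0,B)>0$ and $C=\operatorname{cone}B$. The cone is *well-based* if it has a bounded base. We recall the constructions studied in [5].

**Definition 2.1.** Let $\varepsilon>0$.

(i) The enlargements of the first and second type are
$$C^{(1)\varepsilon}=\{u\in X\mid d(u,C)\le\varepsilon\|u\|\},\qquad C^{(2)\varepsilon}=\operatorname{cone}\{v\in S_X\mid d(v,S_C)\le\varepsilon\}.$$

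(ii) Given a base $B$ of $C$, the enlargement of the third type is
$$C^{(3)\varepsilon}=\operatorname{cone}\{v\in X\mid d(v,B)\le\varepsilon\}.$$

(iii) Given $x^*\in X^*$ and $\alpha>0$ such that
$$x^*(x)\ge\alpha\|x\|,\quad\forall x\in C,\tag{2.1}$$
put $A=\{v\in X\mid x^*(v)=1\}$. The enlargement of the fourth type is
$$C^{(4)\varepsilon}=\operatorname{cone}\{v\in A\mid d(v,C\cap A)\le\varepsilon\}.$$

**Remark 2.1.** All four sets are cones and increase with $\varepsilon$. Condition (2.1) forces $\alpha\le\|x^*\|$. In [5], the fourth type is defined for a closed convex well-based cone by fixing a pair $(x^*,\alpha)$ that satisfies (2.1). We use only this inequality.

The main result is the following.

**Proposition 2.1.** *Let $\varepsilon>0$ and $i\in\{1,2,4\}$, and assume (2.1) if $i=4$. Then*
$$D(x,\rho_i\|x\|)\subset C^{(i)\varepsilon},\quad\forall x\in C,\tag{2.2}$$
*where*
$$\rho_1=\frac{\varepsilon}{1+\varepsilon},\qquad\rho_2=\frac\varepsilon2,\qquad\rho_4=\frac{\varepsilon\alpha^2}{\alpha+\|x^*\|(1+\alpha\varepsilon)}.$$

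*Proof.* Since the enlargements are cones, it suffices to consider $x\in S_C$ and $u=x+h\ne0$ with $\|h\|\le\rho_i$.

For $i=1$, we have $d(u,C)\le\rho_1=\varepsilon(1-\rho_1)\le\varepsilon\|u\|$.

For $i=2$, we have
$$\left\|\frac{u}{\|u\|}-x\right\|\le\big|1-\|u\|\big|+\|u-x\|\le2\|u-x\|,\tag{2.3}$$
and the last term is at most $\varepsilon$.

For $i=4$, put $b=x/x^*(x)$. Then $b\in C\cap A$, $\|b\|\le1/\alpha$ and $x-x^*(x)b=0$. Hence
$$\|u-x^*(u)b\|=\|h-x^*(h)b\|\le\rho_4\Big(1+\frac{\|x^*\|}{\alpha}\Big)=\varepsilon\big(\alpha-\rho_4\|x^*\|\big)\le\varepsilon x^*(u),\tag{2.4}$$
where the second equality is the definition of $\rho_4$, rearranged. The middle term is positive, so $x^*(u)>0$. Dividing by $x^*(u)$ shows that the point $u/x^*(u)$ of $A$ lies within $\varepsilon$ of $b$. Thus $u\in C^{(4)\varepsilon}$. □

**Remark 2.2.** This proves [5, Proposition 2.1] in full. For $i=1$, the constant $\rho_1$ is the one obtained in the proof given there. The statement in [5] misprints it as its reciprocal, for which the inclusion can fail (Example 4.1). For $i=2$, the constants agree. For $i=4$, the constant in [5] is
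$$\frac{\varepsilon\alpha^2}{\|x^*\|(2+\alpha\varepsilon)+2\varepsilon\alpha^2}.$$
Its denominator exceeds that of $\rho_4$ by $\|x^*\|-\alpha+2\varepsilon\alpha^2>0$, so $\rho_4$ is strictly larger.

**Remark 2.3.** When $\|b\|=\|x^*\|=x^*(b)=1$, the set $\{u\mid\|u-x^*(u)b\|\le\varepsilon x^*(u)\}$ is the axial cone of [9, Definition 3.4]. By [9, Lemma 3.1], it coincides with the fourth enlargement of the ray through $b$. The Lipschitz bound in [9, Proposition 3.2] then gives the radius $\varepsilon/(2+\varepsilon)$ for that ray, which is $\rho_4$ for $\alpha=\|x^*\|=1$. In (2.4), one functional serves all the rays of $C$, and it need not attain its norm on any of them.

**Remark 2.4.** If $C$ has a base $B\subset D(0,M)$, then (2.2) also holds for $i=3$ with $\rho_3=\varepsilon/M$, as observed in [5, Remark 2.6]. Indeed, by homogeneity one may take $x\in B$, and then $D(x,\rho_3\|x\|)\subset D(x,\varepsilon)\subset C^{(3)\varepsilon}$.

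## 3. Mutual Inclusions of the Enlargements

We now compare each enlargement with that of the first type. For item (iii), whose proof in [5] is a reference to [4], we use the same projection as in (2.4).

**Proposition 3.1.** *Let $C\ne\{0\}$ be a cone and $\varepsilon>0$.*

*(i) One has $C^{(2)\varepsilon}\subset C^{(1)\varepsilon}$, and $C^{(1)\theta}\subset C^{(2)\varepsilon}$ for $\theta=\varepsilon/2$.*

*(ii) If $B$ is a base of $C$, then*
$$C^{(3)\theta}\subset C^{(1)\varepsilon}\quad\text{for }\theta=\frac{\varepsilon\, d(0,B)}{1+\varepsilon}.$$
*If, in addition, $B\subset D(0,M)$, then*
$$C^{(1)\theta}\subset C^{(3)\varepsilon}\quad\text{for }\theta=\frac{\varepsilon}{\varepsilon+M}.$$

*(iii) If (2.1) holds, then $C^{(4)\theta}\subset C^{(1)\varepsilon}$ for $\theta=\varepsilon/\|x^*\|$, and*
$$C^{(1)\theta}\subset C^{(4)\varepsilon}\quad\text{for }\theta=\frac{\varepsilon\alpha^2}{(\alpha+\|x^*\|)(1+\alpha\varepsilon)}.$$

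*Proof.* To prove an inclusion of $C^{(1)\theta}$ in another cone, it suffices to treat $u\in S_X$ with $d(u,C)\le\theta$. Below, $u$ always denotes such a point. Note that $d(u,C)=d(u,C\setminus\{0\})$.

(i) The first inclusion follows from $S_C\subset C$. For $c\in C\setminus\{0\}$, the estimate (2.3), applied to $c$ and the unit vector $u$, gives $d(u,S_C)\le2\|u-c\|$. Taking the infimum over $c$ yields $d(u,S_C)\le2\theta=\varepsilon$.

(ii) If $d(v,B)\le\theta$, then $\|v\|\ge d(0,B)-\theta=\theta/\varepsilon$. Hence $d(v,C)\le\theta\le\varepsilon\|v\|$, which proves the first inclusion.

For the second, consider $g(t)=d(u,tB)$ on $[0,\infty)$. This function is $M$-Lipschitz and satisfies $g(t)\ge t\,d(0,B)-1$. It therefore attains its infimum, which is $d(u,C)$, at some $t$. From $1-tM\le g(t)\le\theta$ we get $t\ge(1-\theta)/M=\theta/\varepsilon>0$. Thus $d(u/t,B)=g(t)/t\le\varepsilon$.

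(iii) If $v\in A$ and $d(v,C\cap A)\le\varepsilon/\|x^*\|$, then $d(v,C)\le\varepsilon\|v\|$, because $\|v\|\ge1/\|x^*\|$. This proves the first inclusion.

For the second, put $k=\alpha+\|x^*\|$. For $c\in C\setminus\{0\}$ and $b=c/x^*(c)\in C\cap A$, we have
$$x^*(u)\ge\alpha\|c\|-\|x^*\|\|u-c\|\ge\alpha-k\|u-c\|$$
and
$$\|u-x^*(u)b\|=\|(u-c)-x^*(u-c)b\|\le\frac k\alpha\|u-c\|.$$
Since $c$ is arbitrary, the first estimate gives $x^*(u)\ge\alpha-k\theta=\alpha/(1+\alpha\varepsilon)>0$. The second then gives
$$x^*(u)\,d\Big(\frac{u}{x^*(u)},C\cap A\Big)\le\frac{k\theta}{\alpha}=\frac{\varepsilon\alpha}{1+\alpha\varepsilon}\le\varepsilon x^*(u).$$
Hence $u\in C^{(4)\varepsilon}$. □

**Remark 3.1.** Each inclusion persists for smaller $\theta>0$, so Proposition 3.1 contains [5, Proposition 2.3]. Only two constants differ. In (i), the constant of [5] is the positive root of $2\theta(1+\theta)=\varepsilon(1-\theta)$, which is less than $\varepsilon/2$. In the second part of (iii), [5] requires
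$$\theta<\frac{\varepsilon\alpha^2}{\varepsilon\alpha^2+\|x^*\|(2+\varepsilon\alpha)},$$
and this denominator exceeds ours by $\|x^*\|-\alpha\ge0$.

## 4. Optimality of the Radii

One has $C^{(1)\varepsilon}=X$ for $\varepsilon\ge1$ and $C^{(2)\varepsilon}=X$ for $\varepsilon\ge2$. Outside these trivial ranges, no radius in Proposition 2.1 can be increased without further assumptions on the space or the cone.

**Example 4.1.** Let $\varepsilon\in(0,1)$ and $r\in(\rho_1,1/2)$. In $\mathbb R^2$ with the maximum norm, take $x=(1,0)$, $C=\operatorname{cone}\{x\}$ and $u=(1-r,r)$. Then
$$\|u-x\|=d(u,C)=r>\varepsilon(1-r)=\varepsilon\|u\|,$$
so $D(x,r)\not\subset C^{(1)\varepsilon}$.

**Example 4.2.** Let $\varepsilon\in(0,2)$ and $r\in(\rho_2,1)$. In $\mathbb R^2$ with the $\ell^1$ norm, take $x=(1-r,r)$, $C=\operatorname{cone}\{x\}$ and $u=(1-r,0)$. Then $S_C=\{x\}$ and $\|u-x\|=r$, while $d(u/\|u\|,S_C)=2r>\varepsilon$. Thus $D(x,r)\not\subset C^{(2)\varepsilon}$.

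**Example 4.3.** Let $\varepsilon>0$ and $0<\alpha\le N$. In $\mathbb R^2$ with the $\ell^1$ norm, take $x=(1,0)$, $C=\operatorname{cone}\{x\}$ and $x^*(s,t)=\alpha s-Nt$. Then (2.1) holds, $\|x^*\|=N$, and $C\cap A$ consists of the single point $b=(1/\alpha,0)$. By (2.4), $\rho_4<\alpha/N$. For $r\in(\rho_4,\alpha/N)$ and $u=(1,r)$, we have $\|u-x\|=r$ and
$$\|u-x^*(u)b\|=r\Big(1+\frac N\alpha\Big)>\varepsilon(\alpha-Nr)=\varepsilon x^*(u)>0.$$
Hence $u\notin C^{(4)\varepsilon}$, and $\rho_4$ is optimal for all admissible values of $\varepsilon$, $\alpha$ and $\|x^*\|$.

Moreover, $d(u,C)/\|u\|=r/(1+r)$, and $\rho_4/(1+\rho_4)$ equals the last constant in Proposition 3.1(iii). Letting $r$ decrease to $\rho_4$ shows that this constant is optimal as well.
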